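# Nearly sharp bounds on unbiased decoding in large nonextensive systems with spatial correlation and $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased estimation of the mean $\mu$, variance $\sigma^2$ and spatial correlation $s$ from $M\ge2$ independent trials of an $N$-unit $q$-Gaussian system. All three parameters are unknown, and the index $1<q<1+2/N$ is known. Hasegawa bounded the errors by the inverse of a generalized Fisher information matrix. We show that (1) this matrix is the ordinary Fisher information of an observer who also sees the inverse temperatures of the trials in an unknown common unit, (2) this observer's least variances give explicit, larger lower bounds, which can exceed the Cramér–Rao bounds by arbitrarily large factors, and (3) for $N\ge10$ the new bounds, when finite, are attained within a factor $1+O(1/N)$ by exactly unbiased estimators, uniformly in $M$, $q$ and the parameters. For $\mu$ and $s$ the worst-case factor is $1+2/N+O(N^{-2})$. For $N\ge10$ we also obtain the exact number of trials needed for unbiased decoding with finite variance.

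## I. INTRODUCTION

The accuracy of a population code is usually assessed through the Fisher information and the Cramér–Rao inequality. This approach shows, for example, that a positive correlation among neurons can make the accuracy saturate as the ensemble grows [1]. A decoder, however, often has many units and only a few trials at its disposal. The Cramér–Rao bound need not then be close to the error of any unbiased estimator.

In nonextensive statistics [2], the Gaussian probability distribution function (PDF) is replaced by a $q$-Gaussian. For $q>1$ this is a Student distribution, and it arises in superstatistics from an inverse temperature that fluctuates between trials [3]. Hasegawa [4] calculated the generalized Fisher information (GFI) matrix

$$
\mathsf G=q\,E\big[(\nabla\ln p)(\nabla\ln p)^{T}\big] \tag{1}
$$

of a spatially correlated $N$-unit $q$-Gaussian, the gradient being taken in $(\mu,\sigma^2,s)$. Here $\mu$ and $\sigma^2$ are the escort mean and variance, written $\mu_q$ and $\sigma_q^2$ in Ref. [4]. From $\mathsf G^{-1}$ he concluded that the accuracies of $\mu$ and $s$ do not depend on $q$, and that estimation of $\sigma^2$ breaks down at $q=1+2/N$. His bound for $s$ vanishes as $(1-s)^2$ near perfect synchrony.

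Ordinary and semiparametric Cramér–Rao bounds are known for Student and other elliptical distributions [5–7]. In the present model the ordinary bound improves Hasegawa's by the factor $q$. Generalized inequalities involving escort distributions have also been developed [8], and some are attained when the variance is taken under the escort. None of these results determines the least ordinary variance of an unbiased estimator from finitely many trials. That quantity is given abstractly by Barankin's theorem [9], and in the Gaussian case by classical minimum variance estimators, notably that of Olkin and Pratt for the intraclass correlation [10]. We know of no corresponding result for this model with $q>1$, where the family is not exponential.

The purpose of this paper is to determine the least variance for $q>1$ and $N\ge10$ up to a factor $1+O(1/N)$, for every $M\ge2$. This shows how far the bounds of Ref. [4] can be raised.

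Section II introduces the model. In Sec. III we interpret the GFI and derive the lower bounds. In Sec. IV we construct estimators that nearly attain them, and examine the dependence on $s$, $N$ and $q$. Sections V and VI contain the discussion and conclusion. The variances of the estimators are calculated in the Appendix.

## II. MODEL

### A. Probability distribution function

Let $N\ge2$, $M\ge2$ and $1<q<1+2/N$. The unknown parameters range over $\mu\in\mathbb R$, $\sigma^2>0$ and $-1/(N-1)<s<1$. For independent trials $\boldsymbol x_m=(x_{1m},\dots,x_{Nm})$, $m=1,\dots,M$, put

$$
X_m=\frac1N\sum_i x_{im},\qquad Y_m=\frac1N\sum_i(x_{im}-X_m)^2. \tag{2}
$$

We use the abbreviations

$$
\begin{gathered}
n=\frac2{q-1}-N,\qquad k=\frac{N-1}2,\qquad c=\frac{M-1}2,\\
z=\frac{1+(N-1)s}{N},\qquad a=\sigma^2z,\qquad b=\sigma^2(1-z).
\end{gathered} \tag{3}
$$

Thus $n>0$, $0<z<1$ and $s=(Nz-1)/(N-1)$. After diagonalization, the PDF of Ref. [4] reads

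$$
p(\boldsymbol x_m)\propto\Big(1+\frac{Q_m}{n}\Big)^{-1/(q-1)},\qquad Q_m=\frac{(X_m-\mu)^2}{a}+\frac{2kY_m}{b}. \tag{4}
$$

Let $\Gamma_\nu$ denote a gamma variable of shape $\nu$ and scale one. Equation (4) is obtained by drawing an inverse temperature $\beta_m\sim(2/n)\Gamma_{n/2}$, and then a Gaussian vector with density proportional to $e^{-\beta_mQ_m/2}$. Given the $\beta_m$, all the variables in Eq. (2) are independent, with

$$
X_m\sim\mathcal N(\mu,a/\beta_m),\qquad k\beta_mY_m\sim b\,\Gamma_k. \tag{5}
$$

In this notation the diagonal elements of $\mathsf G^{-1}$ found in Ref. [4] are

$$
h_\mu=a,\qquad h_{\sigma^2}=\frac{2\sigma^4}{n}+2a^2+\frac{b^2}{k},\qquad
h_s=\Big(\frac N{N-1}\Big)^2z^2(1-z)^2\Big(2+\frac1k\Big). \tag{6}
$$

For $\theta\in\{\mu,\sigma^2,s\}$, an estimator is *unbiased* if it is integrable with mean $\theta$ at every parameter point. Let $V_\theta$ be the infimum of the variances of unbiased estimators at a given point, with $V_\theta=\infty$ if there are none. For $M$ trials, Hasegawa's bound is $V_\theta\ge h_\theta/M$, and the ordinary Cramér–Rao bound is $V_\theta\ge qh_\theta/M$.

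### B. Tools from estimation theory

We use two standard facts [11]. In an exponential family with an open set of natural parameters, the natural statistic is complete and sufficient, and finite expectations may be differentiated under the integral. An unbiased function of a complete sufficient statistic has the least variance among unbiased estimators (the Lehmann–Scheffé theorem).

We also need the classical Laguerre expansion of a variance [12]. Write $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$.

**Lemma 1.** *Let $y_l\sim v_l\Gamma_{\nu_l}$ be finitely many independent variables, and let $f(y)$ be square integrable. If the scales are changed to $v_l(1+u_l)$ with $-1<u_l<1$, the mean of $f$ becomes a power series $\sum_\alpha f_\alpha u^\alpha$. At the original scales,*

$$
E|f|^2=\sum_\alpha|f_\alpha|^2\prod_l\frac{\alpha_l!}{(\nu_l)_{\alpha_l}}. \tag{7}
$$

*Every family $(f_\alpha)$ for which this sum is finite arises in this way.*

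*Proof.* The likelihood ratio of one variable is

$$
(1+u)^{-\nu}\exp\frac{uy}{(1+u)v}=\sum_j(-u)^jL_j^{(\nu-1)}(y/v).
$$

The Laguerre polynomials form a complete orthogonal system with squared norms $(\nu)_j/j!$, so the series converges in $L^2$. Take products over $l$ and apply the Parseval and Riesz–Fischer theorems. ∎

## III. GENERALIZED FISHER INFORMATION AND LOWER BOUNDS

### A. Observation of relative temperatures

Suppose that an observer sees, besides $\boldsymbol x_m$, the weight $w_m=\beta_m/\lambda$. The unit $\lambda>0$ is unknown and common to all trials. This enlarged model is the one used to accelerate the EM algorithm for Student data [13]. It gives the GFI a direct meaning.

**Proposition.** *In the enlarged model, with $\lambda$ a nuisance parameter, the Fisher information per trial for $(\mu,\sigma^2,s)$ is exactly $\mathsf G$.*

*Proof.* Put $\nu=1/(q-1)$. Given $\boldsymbol x$, the variable $u=\beta(n+Q)/2$ is distributed as $\Gamma_\nu$, so it is independent of $\boldsymbol x$. By Eq. (4), $u=w\,p(\boldsymbol x)^{1-q}e^{-\eta}$, where $\eta+\ln\lambda$ depends only on $(\mu,\sigma^2,s)$. We may take $\eta$ as the nuisance parameter.

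Up to terms free of the parameters, the joint log-density of $(\boldsymbol x,w)$ is

$$
\ln p+\nu\ln u-u=\nu\ln w-\nu\eta-w\,p^{1-q}e^{-\eta}.
$$

The scores are $(u/\nu)\nabla\ln p$ and $u-\nu$. They are uncorrelated because $E[\nabla\ln p]=0$. Finally, $E[u^2]/\nu^2=q$. ∎

The enlarged model is an exponential family. Put $a'=a/\lambda$, $b'=b/\lambda$ and

$$
W=\sum_mw_m,\quad \bar X=\frac1W\sum_mw_mX_m,\quad
S=\frac12\sum_mw_m(X_m-\bar X)^2,\quad T=k\sum_mw_mY_m. \tag{8}
$$

The joint density is proportional to

$$
\prod_mw_m^{(n+N)/2-1}\,\exp\Big[-\frac{n\lambda W}2-\frac{S+W(\bar X-\mu)^2/2}{a'}-\frac T{b'}\Big]. \tag{9}
$$

The natural parameters of $(W,\sum w_mX_m,\sum w_mX_m^2,T)$ fill an open subset of $\mathbb R^4$. Hence $(W,\bar X,S,T)$ is complete and sufficient. By Eq. (5), $\bar X\sim\mathcal N(\mu,a'/W)$ given $w$, and the variables

$$
W\sim\frac{2}{n\lambda}\Gamma_{Mn/2},\qquad S\sim a'\Gamma_c,\qquad T\sim b'\Gamma_{Mk} \tag{10}
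$$

are independent.

### B. Lower bounds

Define

$$
B_\mu=\frac{a}{M-2/n}\qquad(Mn>2), \tag{11}
$$

$$
B_{\sigma^2}=(\omega-1)\sigma^4+\omega\Big(\frac{a^2}{c}+\frac{b^2}{Mk}\Big),\qquad \omega=\frac{Mn-2}{Mn-4}\qquad(Mn>4), \tag{12}
$$

$$
B_s=\Big(\frac N{N-1}\Big)^2B_z,\qquad B_z=\sum_{\substack{i,j\ge0\\ i+j\ge1}}\frac{i!\,j!}{(c)_i(Mk)_j}\,d_{ij}^2, \tag{13}
$$

with

$$
d_{ij}=\binom{i+j}{i}z^i(1-z)^j\Big(\frac{i}{i+j}-z\Big). \tag{14}
$$

Set $B_\mu=\infty$ for $Mn\le2$ and $B_{\sigma^2}=\infty$ for $Mn\le4$.

**Theorem 1.** *For $N\ge2$, $M\ge2$, $1<q<1+2/N$ and every parameter point,*

$$
V_\theta\ge B_\theta>h_\theta/M\qquad(\theta=\mu,\sigma^2,s).
$$

*Proof.* An unbiased estimator remains unbiased in the enlarged model, so we may work there. If $\lambda$ varies with $(\mu,a',b')$ fixed, Eq. (9) shows that the conditional law of the data given $W$ does not change. The law of $W$ meanwhile runs through a complete gamma family.

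*Mean.* Let $D=W(\bar X-\mu)/a'$. Differentiating $E\hat\mu=\mu$ gives $E[\hat\mu D]=1$ for all $\lambda$. Completeness yields $E[\hat\mu D\mid W]=1$. Since $E[D\mid W]=0$ and $E[D^2\mid W]=W/a'$, the Cauchy–Schwarz inequality gives

$$
E[(\hat\mu-\mu)^2\mid W]\ge a'/W.
$$

By Eq. (10) the right side has mean $B_\mu$, including the infinite case.

*Variance.* Let $\psi(W)=E[\hat\sigma^2\mid W]$. Since $\sigma^2=\lambda(a'+b')$, unbiasedness makes

$$
\int_0^\infty\psi(W)\,W^{Mn/2-1}e^{-n\lambda W/2}\,dW
$$

a positive multiple of $\lambda^{1-Mn/2}$. The integral tends to zero as $\lambda\to\infty$, by dominated convergence. Thus no unbiased estimator exists for $Mn\le2$.

For $Mn>2$ the statistic

$$
\frac{M-2/n}{W}\Big(\frac Sc+\frac T{Mk}\Big)
$$

is unbiased, and so has the least variance. Its first factor has mean $\lambda$. The second moment of that factor is $\omega\lambda^2$ if $Mn>4$ and is infinite otherwise. By independence, the variance of the statistic is $B_{\sigma^2}$.

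*Correlation.* Multiply $T$ by an independent $\mathrm{Beta}(1,Mk-1)$ variable, or by $1$ if $Mk=1$. The product $T'$ is exponential with mean $b'$. Integrating first over $S$, we find

$$
E\big[(1-T'/S)^{c-1}\mathbf 1_{S>T'}\big]=E\,e^{-T'/a'}=\frac{a'}{a'+b'}=z.
$$

Conditioning on $(S,T)$ gives an unbiased estimator of $z$, which therefore has the least variance. If this variance is infinite, there is nothing to prove. Otherwise Lemma 1 applies. At the scales $a'(1+u_1)$ and $b'(1+u_2)$, the mean of the estimator is

$$
z+\frac{z(1-z)(u_1-u_2)}{1+zu_1+(1-z)u_2}=z+\sum_{i+j\ge1}(-1)^{i+j-1}d_{ij}u_1^iu_2^j. \tag{15}
$$

Its variance is thus $B_z$.

Finally, $B_\theta>h_\theta/M$ follows by comparison with Eq. (6). For $s$ it suffices to keep the terms of $B_z$ with $i+j=1$, whose sum is $z^2(1-z)^2[1/c+1/(Mk)]$. ∎

## IV. UNBIASED ESTIMATORS

We now show that a decoder without the weights can do almost as well.

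**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge10$, $M\ge2$ and $1<q<1+2/N$. There are estimators $\hat\mu$ (if $Mn>2$), $\hat\sigma^2$ (if $Mn>4$) and $\hat s$ which are unbiased, have finite variance, and satisfy at every parameter point*

$$
B_\theta\le V_\theta\le\operatorname{Var}\hat\theta\le\Big(1+\frac2N+\frac C{N^2}\Big)B_\theta\qquad(\theta=\mu,s), \tag{16}
$$

$$
B_{\sigma^2}\le V_{\sigma^2}\le\operatorname{Var}\hat\sigma^2\le\Big(1+\frac CN\Big)B_{\sigma^2}. \tag{17}
$$

*For each of the three parameters, the supremum of $V_\theta/B_\theta$ over these $M$ and $q$ is at least $1+2/N$.*

Theorems 1 and 2 are our main result.

The last assertion follows from the Cramér–Rao bound. We have $|d_{ij}|\le1$, and $\sum_{j\ge0}j!/(\nu)_j=(\nu-1)/(\nu-2)$ for $\nu>2$. The terms of $B_z$ with $i+j\ge2$ therefore total $O(M^{-2})$. Together with Eqs. (11) and (12), this gives $MB_\theta\to h_\theta$ for all three parameters. Since $V_\theta\ge qh_\theta/M$, we get $\liminf_{M\to\infty}V_\theta/B_\theta\ge q$, and $q$ may approach $1+2/N$.

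### A. Construction

From now on we choose the unit $\lambda=b$ and put $t=a/b$, so that $z=t/(1+t)$. Given $w$,

$$
X_m\sim\mathcal N(\mu,t/w_m),\qquad kw_mY_m\sim\Gamma_k,\qquad S\sim t\,\Gamma_c .
$$

Define the entire function

$$
\varphi(\tau)=\tau\int_0^1(1-u)^{c-1}e^{-u\tau}du=-\sum_{j\ge1}\frac{(-\tau)^j}{(c)_j}. \tag{18}
$$

For $\operatorname{Re}\tau>0$ we have $|\varphi(\tau)|\le|\tau|/c$ and $E\varphi(\tau\Gamma_c)=\tau/(1+\tau)$. The latter identity follows from the series for $|\tau|<1$, and then by analytic continuation. Hence

$$
F_\mu=\bar X,\qquad F_{\sigma^2}=\frac{M-2/n}{W}\Big(1+\frac Sc\Big),\qquad F_z=\varphi(S) \tag{19}
$$

have means $\mu$, $\sigma^2$ and $z$ in the ranges of Theorem 2.

These functions of $(X,w)$ contain the unobserved weights. Replacing $w_m$ by $1/Y_m$ would in general introduce a bias. We remove the weights exactly, using the fact that the functions are holomorphic where all $\operatorname{Re}w_m>0$.

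Let $\zeta_1,\dots,\zeta_M$ be independent points of the complex unit disc with density $\frac{k-1}{\pi}(1-|\zeta|^2)^{k-2}$. Put $\xi_m=1/(1+\zeta_m)$, so that $\operatorname{Re}\xi_m>1/2$, and write $w\xi=(w_m\xi_m)_m$. Let $\|\cdot\|$ be the $L^2$ norm over $\zeta$. For holomorphic functions of $\zeta$, let $\mathcal R$ be the orthogonal projection that deletes the constant and linear Taylor terms. The next lemma rests on Bargmann's isometry between Laguerre series and functions on the disc [14].

**Lemma 2.** *Let $F(X,w)$ be continuous, holomorphic in $w$ where all $\operatorname{Re}w_m>0$, and real for positive $w$. Suppose $\|F(X,w\xi)\|<\infty$ for all $X$ and all positive $w$. Then there is a statistic $\hat F(X,Y)$ such that $E[\hat F\mid X,w]=F(X,w)$ for all positive $w$, and for real $\theta$*

$$
E[(\hat F-\theta)^2\mid X,w]=(F-\theta)^2+\frac1k\sum_m\Big(w_m\frac{\partial F}{\partial w_m}\Big)^2+\|\mathcal RF(X,w\xi)\|^2. \tag{20}
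$$

*Proof.* Fix $X$ and $w$. Monomials in $\zeta$ are orthogonal, and $E|\zeta_m|^{2j}=j!/(k)_j$. Apply Lemma 1 to the Taylor coefficients of $\zeta\mapsto F(X,w\xi)$. It gives a real function $f_w(Y)$ satisfying Eq. (20), whose mean is $F(X,w')$ under any weights $w'$ with all $w'_m>w_m/2$.

The functions obtained from two different $w$ have equal means for all large $w'$. They agree almost everywhere by uniqueness of Laplace transforms. Thus one function serves for every $w$. Its Laguerre coefficients are continuous in $X$, so it has a jointly measurable version. ∎

Explicitly, $\hat F\prod_m[Y_m^{k-1}/\Gamma(k)]$ is the inverse Laplace transform of $F\prod_m(kw_m)^{-k}$ in the variables $kw_m$. Our estimators are

$$
\hat\mu=\hat F_\mu,\qquad \hat\sigma^2=\hat F_{\sigma^2},\qquad \hat s=\frac{N\hat F_z-1}{N-1}.
$$

In the Appendix we verify the hypothesis of Lemma 2 and bound the mean of Eq. (20). This proves square integrability, hence unbiasedness, and Eqs. (16) and (17). With

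$$
H(\tau)=|\tau|^2\int_0^1\frac{u^{c-1}\,du}{(1+2\operatorname{Re}\tau+u|\tau|^2)^2}, \tag{21}
$$

the calculation also yields

$$
H(t)\le V_s\le(1+C/N)\,H(t). \tag{22}
$$

### B. Attainable accuracy

In this subsection $N\ge10$.

**The $s$ dependence**

As $s\to1$ with $M$ fixed, $t$ is of order $1/(1-s)$. Splitting the integral (21) at $u=1/t$ gives, up to bounded factors,

$$
V_s\asymp\begin{cases}(1-s)^{(M-1)/2}&\text{for }M=2,3,4,\\[2pt] (1-s)^2\ln\dfrac1{1-s}&\text{for }M=5,\\[6pt] (1-s)^2&\text{for }M\ge6.\end{cases} \tag{23}
$$

The quadratic gain near synchrony predicted by $h_s$ is therefore attainable exactly when there are at least six trials.

**The $N$ dependence**

Let $N\to\infty$ with $n$, $M$, $\sigma^2$ and $0<s<1$ fixed. The bounds then meet and give the exact saturation levels

$$
\begin{gathered}
V_\mu\to\frac{\sigma^2s}{M-2/n},\qquad
V_{\sigma^2}\to\frac{2\sigma^4}{Mn-4}\Big[1+\frac{(Mn-2)s^2}{M-1}\Big],\\
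V_s\to s^2(1-s)^2\int_0^1\frac{u^{(M-3)/2}\,du}{(1-s^2+us^2)^2},
\end{gathered} \tag{24}
$$

where the first two require $Mn>2$ and $Mn>4$, respectively. For $M=3$ the last limit is $s^2(1-s)/(1+s)$. It is largest at $s=(\sqrt5-1)/2$, whereas the limit of $h_s$ is largest at $s=1/2$.

**The $q$ dependence**

An unbiased estimator of finite variance exists if and only if

$$
q<1+\frac{2}{N+2/M}\quad\text{for }\mu,\qquad q<1+\frac{2}{N+4/M}\quad\text{for }\sigma^2. \tag{25}
$$

For $s$, two trials suffice throughout $1<q<1+2/N$.

Thus the accuracy of the mean depends on $q$, and both breakdowns occur before $q=1+2/N$. For $N=10$ and $q=1.19$, the mean requires four trials and the variance requires eight. With four trials $B_\mu=20\,h_\mu/M$, while the ordinary Cramér–Rao bound is $1.19\,h_\mu/M$.

## V. DISCUSSION

The bound $B_s$ does not contain $q$. In the Gaussian system all weights are equal, and the function of $(S,T)$ used in Theorem 1 is the Olkin–Pratt estimator [10], up to the affine map from $z$ to $s$. For $N\ge10$, $B_s$ is therefore the least variance for Gaussian data. Our $\hat s$ does not contain $q$ either, and its analysis holds conditionally on arbitrary $\beta_1,\dots,\beta_M>0$. A single decoder of synchrony is thus unbiased under every distribution of the temperatures, with variance within $1+2/N+O(N^{-2})$ of the Gaussian optimum.

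The correction $2/N$ is familiar from Meier's expansion for a mean with estimated weights [15], and from the large-sample efficiency of Tyler's estimator of shape [16]. Equation (16) establishes it for exactly unbiased estimators, uniformly down to two trials and up to perfect synchrony. The expression for $B_\mu$ has the form of the Miller–Chang bound [17]. That bound assumes unbiasedness for each value of the random nuisance variables, an assumption which completeness makes unnecessary here.

The restriction to $q>1$ in Theorem 1 matters. For $0<q<1$ the PDF is proportional to $(1-Q/|n|)_+^{1/(1-q)}$, with $|n|=N+2/(1-q)$. A beta integral shows that the sample mean has variance

$$
\frac{|n|}{|n|+2}\,\frac{h_\mu}{M}<\frac{h_\mu}{M}.
$$

In that range $\mathsf G^{-1}/M$ is not a lower bound on the ordinary variance.

We have not proved matching upper bounds for $2\le N\le9$, and we have not identified the best coefficient of $1/N$ in Eq. (17). Our lower bounds concern unbiased estimators only.

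## VI. CONCLUSION

For $M\ge2$ trials of a spatially correlated system with known $1<q<1+2/N$, we have shown the following.

(i) The GFI is the Fisher information of an observer who knows the inverse temperatures up to a common unit.

(ii) The least variances $B_\theta$ of this observer strictly improve the bounds $h_\theta/M$ of Ref. [4], in some regimes by unbounded factors.

(iii) For $N\ge10$, no lower bound for unbiased estimators can exceed $B_\theta$ by more than a factor $1+O(1/N)$. For $\mu$ and $s$ the largest possible factor is $1+2/N+O(N^{-2})$.

(iv) For $N\ge10$, unbiased decoding with finite variance is possible exactly when $Mn>2$ for the mean and $Mn>4$ for the variance. It is always possible for the correlation, but a variance of order $(1-s)^2$ requires $M\ge6$.

## APPENDIX: CALCULATIONS OF THE VARIANCES

Here $N\ge10$, that is, $k\ge9/2$. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm on vectors.

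### 1. Complex weights

Put $\epsilon_m=\xi_m-1=\sum_{j\ge1}(-\zeta_m)^j$. Expanding $\epsilon_m^2$ gives

$$
\|\mathcal R\epsilon_m\|^2\le\|\epsilon_m^2\|^2=\sum_{j\ge2}\frac{(j-1)^2j!}{(k)_j}\le\frac C{k^2}.
$$

Indeed, the series converges at $k=9/2$, and $k(k+1)/(k)_j$ is nonincreasing in $k$ for $j\ge2$.

For a real vector $\gamma$ write $\ell_\gamma=\sum_m\gamma_m\epsilon_m$. The $\epsilon_m$ are independent and centered, so $E|\ell_\gamma|^4\le3|\gamma|^4E|\epsilon_1|^4$. Consequently

$$
\|\mathcal R\ell_\gamma\|\le\frac{C|\gamma|}{k},\qquad \|\ell_\gamma\ell_{\gamma'}\|\le\frac{C|\gamma||\gamma'|}{k}. \tag{A1}
$$

Define

$$
r_m=\frac{w_m}{W},\qquad e_m=\frac{\sqrt{w_m}\,(X_m-\bar X)}{\sqrt{2S}},\qquad g_m=e_m^2,\qquad f_m=\sqrt{r_m}\,e_m.
$$

Then $\sum r_m=\sum g_m=1$, $\sum f_m=0$ and $|f|^2=r\cdot g\le|g|\le1$.

Given $w$, the vector $\sqrt{2S}\,e$ is an isotropic Gaussian vector in the hyperplane orthogonal to $(\sqrt{r_m})_m$. So $e$ is uniform on the unit sphere of that hyperplane and independent of $S$. The moments of the sphere give

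$$
E[g_m\mid w]=\frac{1-r_m}{M-1},\qquad E\big[|g|^2\mid w\big]=\frac{3\sum_m(1-r_m)^2}{(M-1)(M+1)}\le\frac3{M+1}. \tag{A2}
$$

Replacing $w$ by $w\xi$ in Eq. (8) multiplies $W$ by $\chi$ and $S$ by $\Xi$, where

$$
\chi=1+\ell_r,\qquad \Xi=1+\Delta,\qquad \Delta=\ell_g-\delta,\qquad \delta=\ell_f^2/\chi. \tag{A3}
$$

Both factors stay in a half-plane:

$$
\operatorname{Re}\chi\ge\tfrac12,\qquad \operatorname{Re}\Xi\ge\tfrac12. \tag{A4}
$$

The first inequality holds because $\chi=\sum r_m\xi_m$. For the second, let $X'$ be the mean of the $X_m$ with the complex weights. Since $\sum w_m\xi_m(X_m-X')=0$,

$$
2S\,\Xi=\sum_mw_m\xi_m(X_m-X')^2=\sum_mw_m\xi_m|X_m-X'|^2.
$$

The real part is at least $\frac12\sum w_m|X_m-X'|^2\ge S$.

By Eqs. (A3), (A4) and $|\varphi(\tau)|\le|\tau|/c$, each function in Eq. (19) satisfies $F(X,w\xi)=O(1+\sum|\xi_m|^2)$ for fixed $X$ and $w$. This is also immediate when $S=0$. Hence Lemma 2 applies.

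Equation (A1) gives $\|\delta\|\le C|g|/k$. Separating the cases $|\Delta|\le2|\ell_g|$ and $|\Delta|>2|\ell_g|$ shows that $\min(|\Delta|,|\Delta|^2)\le4|\ell_g|^2+2|\delta|$. Since $\mathcal R$ is a contraction, we obtain

$$
\|\mathcal R\Delta\|+\big\|\min(|\Delta|,|\Delta|^2)\big\|\le C|g|/k. \tag{A5}
$$

### 2. Mean

Let $\gamma_m=w_m\,\partial\bar X/\partial w_m=r_m(X_m-\bar X)$. Then

$$
F_\mu(X,w\xi)=\bar X+\ell_\gamma-\ell_\gamma\ell_r/\chi,
$$

so $\|\mathcal RF_\mu\|\le C|\gamma|/k$. Moreover $E[|\gamma|^2\mid w]=(1-|r|^2)\,t/W$ and $E[(\bar X-\mu)^2\mid w]=t/W$. As $E[t/W]=B_\mu$, Eq. (20) yields

$$
E(\hat\mu-\mu)^2\le\Big(1+\frac1k+\frac C{k^2}\Big)B_\mu.
$$

This is Eq. (16) for $\mu$, because $1/k=2/(N-1)$.

### 3. Correlation

All expectations in this subsection are conditional on $w$. Write $E_S$ for the average over $S\sim t\Gamma_c$, and put $H=H(t)$ and $J=E_S[S^2\varphi'(S)^2]$.

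For $\operatorname{Re}\tau>0$, Lemma 1 shows that $\varphi(\tau\Gamma_c)$ has variance

$$
\sum_{j\ge1}\frac{j!}{(c)_j}\frac{|\tau|^{2j}}{|1+\tau|^{2j+2}}=H(\tau).
$$

The sum is evaluated using $j!/(c)_j=j\int_0^1u^{c-1}(1-u)^{j-1}du$. For a fixed complex $\Xi=1+\Delta$ with positive real part, it follows that

$$
E_S|\varphi(S\Xi)-z|^2=\frac{t^2|\Delta|^2}{(1+t)^2|1+t\Xi|^2}+H(t\Xi). \tag{A6}
$$

Equation (21) also gives $t^2/(1+t)^4\le cH$. We need three estimates.

*(a) The lower bound.* In Eq. (15), the terms free of $u_2$ give the mean of $\varphi(S)$ at scale $t(1+u_1)$. The coefficient of $u_2$ is minus the mean of $S\varphi'(S)$ at that scale. By Lemma 1, the terms of $B_z$ with $j=0$ and $j=1$ sum to $H$ and $J/(Mk)$, respectively. Therefore

$$
B_z\ge H+\frac J{Mk}. \tag{A7}
$$

*(b) The derivative.* The map $\Xi\mapsto\varphi(S\Xi)$ is holomorphic with values in $L^2$ of the law of $S$. Hence $4J$ is the Laplacian of Eq. (A6) at $\Xi=1$. The first term contributes $4t^2/(1+t)^4\le4cH$.

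For the second term put $\Xi=e^{x+iy}$, which leaves the Laplacian at $\Xi=1$ unchanged. The integrand of $H(t\Xi)$, including its prefactor, is that of $H(t)$ multiplied by

$$
(\alpha_0e^{-x}+\alpha_1\cos y+\alpha_2e^{x})^{-2},\qquad (\alpha_0,\alpha_1,\alpha_2)=\frac{(1,\,2t,\,ut^2)}{1+2t+ut^2}.
$$

With $\alpha=\alpha_0+\alpha_2\in[0,1]$, the Laplacian of this factor at the origin is

$$
6(\alpha_2-\alpha_0)^2-2\alpha+2\alpha_1\le6\alpha^2-4\alpha+2\le4.
$$

We conclude that

$$
J\le(c+1)H=\frac{M+1}2H. \tag{A8}
$$

*(c) The remainder.* For $\operatorname{Re}\Xi\ge1/2$, Eq. (A6) is at most $4cH|\Delta|^2+16H|\Xi|^2$. Put

$$
\rho=\varphi(S\Xi)-\varphi(S)-S\varphi'(S)\Delta.
$$

For $|\Delta|\le1/4$, apply Cauchy's estimates on the circle $|\Delta|=1/2$ to the $L^2$-valued map $\Xi\mapsto\varphi(S\Xi)-z$. For $|\Delta|>1/4$, use the triangle inequality and Eq. (A8). In both cases

$$
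E_S|\rho|^2\le C(c+1)H\min(|\Delta|,|\Delta|^2)^2.
$$

The random $\Xi$ of Eq. (A3) is independent of $S$ and satisfies Eq. (A4). Equations (A2), (A5) and (A8) therefore give

$$
E\|\mathcal RF_z\|^2\le2J\,E\|\mathcal R\Delta\|^2+2E\|\rho\|^2\le\frac{C(c+1)H}{k^2}E|g|^2\le\frac{CH}{k^2}.
$$

We now combine these estimates. Since $w_m\,\partial S/\partial w_m=Sg_m$, Eqs. (20) and (A2) yield

$$
E(\hat F_z-z)^2\le H+\frac{3J}{k(M+1)}+\frac{CH}{k^2}. \tag{A9}
$$

By Eqs. (A7) and (A8), the right side is at most

$$
B_z+\frac{2J}{k(M+1)}+\frac{CH}{k^2}\le\Big(1+\frac1k+\frac C{k^2}\Big)B_z.
$$

This proves Eq. (16) for $s$. The right side of Eq. (A9) is also at most $(1+C/k)H<\infty$. Together with $V_s\ge B_s\ge H$, this proves Eq. (22).

### 4. Variance

Assume $Mn>4$, and abbreviate $B=B_{\sigma^2}$. Write $F_{\sigma^2}=\Omega(b+A)$, where $\Omega=(M-2/n)/(bW)$ and $A=bS/c$.

The vector $r$ is Dirichlet distributed with all parameters $n/2$, and is independent of $W$. Thus $\Omega$, $A$ and $(r,e)$ are independent, with

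$$
E\Omega=1,\qquad E\Omega^2=\omega,\qquad EA=a,\qquad EA^2=a^2(1+1/c)\le3a^2.
$$

Put $\kappa=2/(Mn+2)$, so that $\omega\kappa\le\omega-1$. The Dirichlet moments and Eq. (A2) give

$$
E|r|^2=\frac{n+2}{Mn+2}\le\frac1M+\kappa,\qquad E[r\cdot(r-g)]=\kappa,\qquad E|g-r|^2\le\frac4M+\kappa.
$$

The first term of Eq. (20) has mean

$$
E(F_{\sigma^2}-\sigma^2)^2=B-\frac{\omega b^2}{Mk}. \tag{A10}
$$

For the second term, $w_m\,\partial F_{\sigma^2}/\partial w_m=\Omega[A(g_m-r_m)-br_m]$. Its mean is therefore at most

$$
\frac\omega k\Big[b^2\Big(\frac1M+\kappa\Big)+2ab\kappa+3a^2\Big(\frac4M+\kappa\Big)\Big]\le\frac{\omega b^2}{Mk}+\frac{6B}{k}. \tag{A11}
$$

For the third term, $F_{\sigma^2}(X,w\xi)=\Omega[(b+A)+A\Delta]/\chi$, and

$$
\frac1\chi=1-\ell_r+\frac{\ell_r^2}{\chi},\qquad \frac\Delta\chi=\ell_g-\frac{\ell_g\ell_r+\delta}{\chi}.
$$

Equations (A1) and (A4) imply $\|\mathcal RF_{\sigma^2}\|\le C\Omega[(b+A)|r|+A|g|]/k$. Hence

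$$
E\|\mathcal RF_{\sigma^2}\|^2\le\frac{C\omega}{k^2}(a^2+b^2)\Big(\frac1M+\kappa\Big)\le\frac{CB}{k}. \tag{A12}
$$

Adding Eqs. (A10)–(A12) gives Eq. (17), and completes the proof of Theorem 2. ∎
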